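# STAR: Tight Worst-Case Radius Bounds for Decoupling a Robust Network Module by Module

Claude

*Autonomous unpublished manuscript*

## Abstract

Decoupled adversarial training cuts a network into modules and asks each module to withstand a norm ball of perturbations at its own input. Such module-wise robustness is known to imply joint robustness. We study the converse: how much radius must a robust network give up to become robust module by module?

We answer this for conversions that rewrite each module without seeing the others, in the worst case over networks with $n$ inputs and at least $20n$ bits at each cut. The converted features have dimension $W\le 2^n$, and the first has norm at most $2^n$ times its perturbation radius. Suppose that $n$ is large and that $W$ exceeds a fixed polynomial in $n$, the cut size and the number of modules. For both $\ell_2$ and $\ell_\infty$ attacks, the radius then shrinks by a factor $\Theta(n/\log W)$ with $\ell_\infty$ feature balls and $\Theta(\sqrt n)$ with Euclidean ones. If $W$ is also polynomial in $n$, the best feature norm loses $\Theta(\sqrt{n/\log n})$. One encoding, the Stable Token-Amplitude Representation (STAR), attains all three rates. The lower bounds use no computational assumption.

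## 1 Introduction

Decoupled learning lets a small device train one piece of a large network [3]. FADE [13] extends it to adversarial training. Each module is attacked inside a ball around its clean input. If every module maps its ball into the next one, and the last module is correct on its ball, then the whole network is robust. The later FedProphet framework [14] rests on the same condition.

These works show that the condition is sufficient, but not how restrictive it is. A ball in feature space contains many vectors that no input produces, and the next module has to handle all of them. In particular, the attacker can erase any part of a feature that is small compared with the feature's own variation. A jointly robust network may depend on exactly such parts.

The shape of the ball raises a second question. FADE is analysed with Euclidean balls and trained with $\ell_\infty$ balls, and it appeals to the equivalence of norms to pass between them. The threat model fixes only the norm on the input. The norm on the features is a design choice.

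In this paper, we measure both effects by the *price of decoupling*. This is the worst-case factor of radius lost when each module of a robust network is rewritten separately so that the result is module-wise robust. Table 1 shows that the price depends strongly on the feature norm, while its order is the same for both attacks.

**Table 1:** The price of decoupling (Definition 2) for $\ell_2$ or $\ell_\infty$ attacks. The network has $n$ inputs ($n$ large), $M$ modules and $b\ge 20n$ bits per cut. $C$ is an absolute constant. In the last row, the lower-bound constant depends on the exponent in $n^{O(1)}$.

| Feature norm on $\mathbb R^W$ | Price | Range of $W$ |
|---|---|---|
| $\ell_\infty$ | $\Theta(n/\log W)$ | $n^2b^2\le W\le 2^n$ |
| $\ell_2$ | $\Theta(\sqrt n)$ | $Cn^2bM^2\le W\le 2^n$ |
| Best possible | $\Theta(\sqrt{n/\log n})$ | $n^2b\le W\le n^{O(1)}$ |

We make three contributions.

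1. We show that the feature radius derived from strong convexity in [13, 14] certifies correct classification only where a linear head on the first module is already robust.
2. We propose STAR, which converts any network with finite-precision features at its cuts and attains the upper bounds in Table 1. It is efficient when the input norm and the feature norm are both $\ell_\infty$. The other cases are existence results.
3. We prove the matching lower bounds, including one for every feature norm. For conversions that call the original modules a limited number of times, the bounds persist in two further settings: small networks, and conversions with jointly trained parameters.

## 2 Preliminary

**Joint Robustness** Inputs lie in $\mathbb R^n$, with $\|\cdot\|$ equal to the $\ell_2$ or $\ell_\infty$ norm. All balls $B(x,r)$ are closed. A feature stored in $b$ bits is a *token* in $\Sigma=\{\pm1\}^b$. A *backbone* with $M\ge2$ modules is $F=F_M\circ\dots\circ F_1$, where

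$$F_1:\mathbb R^n\to\Sigma,\qquad F_m:\Sigma\to\Sigma\quad(1<m<M),\qquad F_M:\Sigma\to\mathcal Y$$

are arbitrary functions and $\mathcal Y\supseteq\{0,1\}$ is a finite label set. The backbone is *$R$-robust at $x$* if it is constant on $B(x,R)$.

**Module-wise Robustness** A decoupled network $f_M\circ\dots\circ f_1$ has features in $\mathbb R^W$, measured by a norm $|\cdot|$. Its clean features are $z_0=x$ and $z_m=f_m(z_{m-1})$. The following is the classification form of the condition in [13, Eqs. 13 and 34] and [14, Proposition 1].

**Definition 1.** Given feature radii $\epsilon_1,\dots,\epsilon_{M-1}>0$, the network is *module-wise $\epsilon$-robust at $(x,y)$* if, with $\epsilon_0=\epsilon$,

$$f_m\big(B(z_{m-1},\epsilon_{m-1})\big)\subseteq B(z_m,\epsilon_m)\quad(m<M),\qquad f_M\equiv y\ \text{ on }B(z_{M-1},\epsilon_{M-1}).\tag{1}$$

By induction, Eq. 1 implies that the network outputs $y$ on $B(x,\epsilon)$.

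**Price of Decoupling** If the first module could absorb the whole backbone, it could output the distance to each decision region, and the cuts would be meaningless. We therefore let each device rewrite only the module that it holds.

**Definition 2.** A *conversion* consists of feature radii and $M$ arbitrary maps $F_m\mapsto f_m$, such that $|f_1(x)|\le 2^n\epsilon_1$ always. It *serves* $F$ at $(R,\epsilon)$ if the converted network is module-wise $\epsilon$-robust at $(x,F(x))$ whenever $F$ is $R$-robust at $x$. The *price of decoupling* is the infimum of $R/\epsilon$ such that one conversion serves every backbone.

The magnitude bound prevents a module from writing its whole description into one real number. Conversions need not be continuous or efficient.

## 3 Stable Token-Amplitude Representation (STAR)

Section 3.1 examines the existing way to obtain Eq. 1, and Section 3.2 presents STAR. Section 3.3 gives the matching lower bounds, which Section 3.4 extends.

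### 3.1 Limits of the Strong Convexity Radius

Both [13] and [14] obtain the feature radius from a strongly convex auxiliary loss. The next theorem, proved in Appendix A.1, shows what this radius can certify.

**Theorem 1.** *Let the features be Euclidean, and let $\tilde l(\cdot,y)$ be differentiable and $\mu$-strongly convex on $\mathbb R^W$ for each label $y$. For each $(x,y)$ in a finite set $S$, put $z=f_1(x)$ and $g_x=|\nabla\tilde l(z,y)|$. Let $c_x$ bound $\tilde l(f_1(x'),y)-\tilde l(z,y)$ over $x'\in B(x,\epsilon)$. Suppose that the later modules output $y$ on the ball around $z$ of radius*

$$\frac{g_x}{\mu}+\sqrt{\frac{2c_x}{\mu}+\frac{g_x^2}{\mu^2}}.\tag{2}$$

*Then one linear classifier with biases, applied to $f_1$, outputs $y$ on $B(x,\epsilon)$ for all $(x,y)\in S$.*

**Remark 1.** Eq. 2 is the radius in [13, Theorem 1] and [14, Lemma 1]. With it, the later modules add no certified accuracy over a linear head. To benefit from depth, we work with Eq. 1 directly.

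### 3.2 Decoupling with STAR

A token may change completely under a tiny input perturbation, so it cannot be sent as it is. STAR rounds $x$ to $J$ nearby points $p_j(x)$ and gives each an amplitude $a_j(x)\in[0,1]$. The amplitude is designed to be small where the rounded point is about to change. The first module outputs $J$ blocks,

$$f_1(x)=\big(a_j(x)\,F_1(p_j(x))\big)_{j\le J}.\tag{3}$$

A middle module acts on each block $v\in\mathbb R^b$ by

$$v\mapsto\big(\min_i|v_i|\big)\,F_m(\operatorname{sgn}v),\tag{4}$$

with $\operatorname{sgn}0=1$. This map is 1-Lipschitz in $\ell_\infty$ for every $F_m$. The last module takes an amplitude-weighted vote.

The *top-$k$ norm* of a feature is the average of the $k$ largest $\ell_\infty$ norms of its blocks. For $k=1$, it is the $\ell_\infty$ norm. For Euclidean features, we replace the tokens by nearly orthogonal unit vectors. Appendix A.2 proves the following guarantee.

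**Theorem 2.** *For all sufficiently large $n$, all $b$ and $M$, and either input norm, the price of decoupling is*

*(a) $O(n/\log W)$ for the $\ell_\infty$ feature norm, if $n^2b^2\le W\le2^n$;*

*(b) $O(\sqrt n)$ for the $\ell_2$ feature norm, if $W\ge Cn^2bM^2$;*

*(c) $O(\sqrt{n/\log n})$ for a suitable top-$k$ norm, if $W\ge n^2b$.*

*All constants are absolute.*

**Remark 2.** The loss does not grow with the number of cuts. In (a) and (c), each converted module calls the original module $J\le W/b$ times. For $\ell_\infty$ inputs, the roundings in (a) can be shifted grids, each costing $O(n)$ operations. We claim no efficient algorithm for the other roundings, or for the later modules in (b).

### 3.3 Optimality Analysis

A conversion need not round its input. It could average many tokens, hash them, or use a code that depends on all of $F_1$. None of these improves the order of the loss. Define

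$$\Lambda=\begin{cases}n/\log(2W)&\text{for the }\ell_\infty\text{ feature norm},\\ \sqrt n&\text{for the }\ell_2\text{ feature norm},\\ \sqrt{n/\log(2W)}&\text{for any other feature norm}.\end{cases}\tag{5}$$

**Theorem 3.** *If $b\ge20n$ and $W\le2^n$, then for either input norm the price of decoupling is $\Omega(\Lambda)$, with an absolute constant.*

The proof is in Appendix B. It shows that when $R/\epsilon$ is much smaller than $\Lambda$, a short description of $f_1$ locates a point inside most of its feature balls. There are more essentially different first modules than descriptions. Two of them therefore have intersecting balls at an input where they require different labels.

**Remark 3.** For polynomial $W$ in the ranges of Table 1, the price of $\ell_\infty$ feature balls has the order of the square of the best price. This holds even when the attack is $\ell_\infty$. Using the attack's norm on the features is thus a poor worst-case choice for that attack.

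### 3.4 Small Backbones and Trained Conversions

Theorem 3 uses large lookup tables, and its modules share no information. Either restriction can be relaxed when the conversion has limited access to the backbone. Evaluations below are deterministic and may be adaptive.

**Theorem 4.** *Let $b\ge20n$ and $W\le2^n$. Then $R/\epsilon=\Omega(\Lambda)$ in each of the following settings.*

*(a) A conversion computes $f_1(x)$ with at most $q$ evaluations of $F_1$, where $q\ge1$, and serves all small backbones at $(R,\epsilon)$. A backbone is small if $F_1$ is constant on each of at most $2q$ disjoint axis-parallel cubes and on the rest of $\mathbb R^n$, the middle modules are identities, and $F_M$ is the indicator of at most $q+1$ tokens.*

*(b) A family contains at most $2^{2^n}$ conversions, each computing $f_M(z)$ with at most $2^n$ evaluations of $F_M$. Every backbone is served at $(R,\epsilon)$ by some member of the family.*

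**Remark 4.** Part (b) covers adapters around a frozen backbone with up to $2^n$ bits of parameters. These parameters, including the feature radii, may be trained with full knowledge of the backbone. All our lower bounds are worst-case statements. They do not predict the loss on a particular dataset, and they do not cover unrestricted retraining.

## 4 Related Works

**Decoupled and Certified Robustness** The closest results are the sufficient conditions of FADE [13] and FedProphet [14]. Neither bounds the radius lost relative to a jointly robust network. Networks certified by interval propagation are universal approximators when their size is unrestricted [2], while particular Lipschitz architectures have limited expressive power [17]. Randomized smoothing has dimension-dependent barriers for $\ell_\infty$ attacks [5]. Our lower bounds allow arbitrary modules and exact verification within each module. They come from the ball at a single cut, and they also hold for $\ell_2$ attacks.

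**Stable Rounding** Vander Woude et al. [16] prove an $\Omega(n/\log k)$ loss for roundings that take at most $k$ values on each small ball. Theorem 3 obtains a bound of this form for real-valued features, which may take infinitely many values there. Our roundings use known ideas: ball carving [6], Poisson sampling [11], and the gap between exponential clocks [12]. The $\sqrt n$ scale for randomized rounding appears in [6, 9], and our trigonometric density comes from [9]. Weighting a cell by the distance to its boundary is standard in Lipschitz extension [10]. What STAR adds is an encoding that carries these roundings through arbitrary modules under attack, and a norm that gains a further factor $\sqrt{\log n}$.

**Lipschitz Functions in High Dimension** Austin [1] approximates $\ell_\infty$-Lipschitz functions in $L^1$ by functions of few coordinates. We borrow his passage from the cube to the torus. Bizeul and Klartag [4] estimate the metric entropy of Lipschitz functions under log-concave measures. We need an approximation that is accurate in all $W$ coordinates at once, and Lemma 2 supplies it. The proof of Theorem 4(b) uses the presampling technique of [7, 8, 15].

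## 5 Conclusions

We determined the worst-case price of module-by-module conversion, up to constants and in the ranges of Table 1, for $\ell_\infty$ features, Euclidean features and the best feature norm. Two questions remain. One is whether the last two rates can be attained efficiently. The other is whether Euclidean features need a dimension that grows with the number of cuts.

## A Proofs of Theorems 1 and 2

From now on, the $\ell_2$ norm on *inputs* is divided by $\sqrt n$. This leaves the price unchanged. Both input norms then satisfy

$$\|v\|_1/n\le\|v\|\le\|v\|_\infty.\tag{6}$$

### A.1 Proof of Theorem 1

Let $z_y^*$ minimize $\tilde l(\cdot,y)$, and let $\rho_x$ be the square root in Eq. 2. Strong convexity gives $|z-z_y^*|\le g_x/\mu$ and $\tilde l(z,y)-\tilde l(z_y^*,y)\le g_x^2/(2\mu)$. For $x'\in B(x,\epsilon)$, it follows that

$$\frac\mu2|f_1(x')-z_y^*|^2\le c_x+\frac{g_x^2}{2\mu}.$$

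Thus $f_1(x')\in B(z_y^*,\rho_x)\subseteq B(z,g_x/\mu+\rho_x)$.

For each label $y$ occurring in $S$, let $r_y$ be the largest $\rho_x$ among its examples. The later modules output $y$ on $B(z_y^*,r_y)$, so these balls are disjoint. On the ball of label $y$, the score $|v-z_{y'}^*|^2-r_{y'}^2$ is nonpositive for $y'=y$ and positive otherwise. Choosing the smallest score is a linear rule, because $|v|^2$ cancels. ∎

### A.2 Proof of Theorem 2

For pairs consisting of an amplitude and an element of any set, define

$$d\big((a,p),(a',p')\big)=\begin{cases}|a-a'|&p=p',\\ a+a'&p\ne p'.\end{cases}$$

Applying a function to the second entries never increases $d$.

A *$(J,k)$-rounding* at $(R,\epsilon)$ is a list of $J$ maps $\sigma_j=(a_j,p_j):\mathbb R^n\to[0,1]\times\mathbb R^n$ with three properties:

- **(R1)** $\|p_j(x)-x\|\le R$ for all $j$ and $x$.
- **(R2)** For every $x$, at least $k$ indices have $a_j(x)=1$.
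- **(R3)** If $\|x-x'\|\le\epsilon$, at most $k/100$ indices have $d(\sigma_j(x),\sigma_j(x'))>1/10$.

**Lemma 1.** *For large $n$, roundings exist with*

*(a) any $n^2\le J\le2^n$, $k=1$ and $R/\epsilon=200n/\log J$;*

*(b) $J=n^2$, $k\ge J/2$ and $R/\epsilon=O(\sqrt n)$;*

*(c) $J=n^2$, some $k\ge1$ and $R/\epsilon=O(\sqrt{n/\log n})$.*

*Proof.* We work on the torus $(\mathbb R/10n\mathbb Z)^n$, in which balls of radius 2 embed. A point selected for $x$ is lifted to its copy nearest to $x$.

**Part (a).** Put $R=1$, $t=\log J/(20n)$ and $\epsilon=t/10$. Draw independent uniform centers until their unit balls cover the torus. Let $p(x)$ be the first center within distance 1 of $x$, and set

$$a(x)=\min\big\{1,\ \operatorname{dist}(x,\{x':p(x')\ne p(x)\})/t\big\}.$$

Then $d(\sigma(x),\sigma(x'))\le\|x-x'\|/t$. Within one cell, this holds because distance functions are 1-Lipschitz. For different cells, the open balls of radii $ta(x)$ and $ta(x')$ stay in their own cells, so these radii sum to at most $\|x-x'\|$. This proves (R1) and (R3).

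If the first center within $1+2t$ of $x$ is within $1-2t$, then $B(x,2t)$ lies in one cell. Since $t<0.035$, this has probability

$$\left(\frac{1-2t}{1+2t}\right)^n\ge e^{-5tn}=J^{-1/4}.$$

With $J$ independent copies, all fail at $x$ with probability at most $\exp(-n^{3/2})$. The torus has a $t$-net of size $e^{O(n\log n)}$, so with positive probability every net point succeeds in some copy. Every ball of radius $t$ then lies in a cell of some copy, which gives (R2).

For $\ell_\infty$ inputs, randomly shifted unit grids work equally well, since $(1-4t)^n\ge e^{-5tn}$.

**A smooth density.** For $\ell_2$ inputs, let $\varphi$ be the density of $N(0,I/4)$ conditioned on the unit ball. For $\ell_\infty$ inputs, let $\varphi(z)=\prod_i\cos^2(\pi z_i/2)$ on $[-1,1]^n$. We claim that for $Z\sim\varphi$, $h\le n^{-0.45}$, $\|\delta\|\le2h$ and $\lambda>0$,

$$\Pr\big[|\log\varphi(Z+\delta)-\log\varphi(Z)|>\lambda\big]\le4e^{C_1nh^2-1000\lambda}+2n^{-1/5},\tag{7}$$

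where $C_1$ is an absolute constant.

In the first case, conditioning at most doubles probabilities, so consider the unconditioned Gaussian. By Chebyshev's inequality, $\|Z\|>3/4$ has probability $O(1/n)$. Otherwise both points lie in the unit ball, and the difference is $-4\langle Z,\delta\rangle-2\sum_i\delta_i^2$. This expression is Gaussian with mean and variance $O(nh^2)$. Its exponential moments at $\pm1000$ give Eq. 7.

In the second case, put $v(z)=-\log\cos^2(\pi z/2)$ and $s_i=1-|Z_i|$. At distance $s$ from $\pm1$, the one-dimensional density is at most $(\pi s/2)^2$, while $v'=O(1/s)$ and $v''=O(1/s^2)$. Hence $\mathbb Es_i^{-2}=O(1)$, and $\min_i s_i<n^{-0.4}$ has probability at most $2n^{-1/5}$. Let

$$X_i=\big(v(Z_i+\delta_i)-v(Z_i)\big)\mathbf 1\{s_i\ge n^{-0.4}\}.$$

For large $n$, $|X_i|\le1/1000$. Taylor's formula and the oddness of $v'$ give $\mathbb EX_i=O(h^2)$ and $\mathbb EX_i^2=O(h^2)$. Thus $\mathbb Ee^{\pm1000X_i}\le1+O(h^2)$, and independence gives Eq. 7.

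**Parts (b) and (c).** Take $A=1/4$ for (b) and $A=(\log n)/10$ for (c). Let $h$ be the largest reciprocal of an integer with $C_1nh^2\le A$.

Draw a unit-intensity Poisson process of pairs $(p,t)$ on the torus times $(0,\infty)$. The score of $(p,t)$ at $x$ is $\log(t/\varphi(x-p))$. Let $p(x)$ belong to the pair with the smallest score. Let $\Delta(x)$ be the gap between the two smallest scores, and set $a(x)=\min\{1,\Delta(x)/A\}$.

The values $t/\varphi(x-p)$ form a unit Poisson process with independent marks $x-p\sim\varphi$. The ratio of its first two points is uniform on $(0,1)$. Hence $\Pr[a(x)=1]=e^{-A}$.

Fix $x,x'$ with $\|x-x'\|\le2h$. At most four pairs rank first or second at $x$ or $x'$, and they determine both gaps. Suppose that each of their scores changes by at most $\lambda=A/20$ between $x$ and $x'$.

- If the winner is the same, then $|\Delta(x)-\Delta(x')|\le2\lambda$.
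- If the winners differ, each gap is at most the score difference between the two winners at that input. Adding gives $\Delta(x)+\Delta(x')\le2\lambda$.

In either case, $d(\sigma(x),\sigma(x'))\le1/10$. By Eq. 7, for large $n$,

$$\Pr[d(\sigma(x),\sigma(x'))>1/10]\le16e^{-49A}+8n^{-1/5}\le e^{-A}/400.$$

Take $J=n^2$ independent copies and $k=\lceil\frac23Je^{-A}\rceil$. For $A=1/4$, this gives $k\ge J/2$. Since $Je^{-A}\ge n^{1.9}$, Chernoff's bound shows that the count in (R2) or (R3) fails at a given point or pair with probability $e^{-\Omega(n^{1.9})}$. The grid $h\mathbb Z^n$ has $e^{O(n\log n)}$ points on the torus. So some outcome works for all grid points and all grid pairs within distance $2h$.

Finally, replace every input by a nearest grid point. This gives a rounding with $R=2$ and $\epsilon=h=\Theta(\sqrt{A/n})$. ∎

*Proof of Theorem 2.* Unused coordinates are set to zero and ignored. In (c), the norm is extended to them by taking the maximum with their $\ell_\infty$ norm.

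**Parts (a) and (c).** Use the corresponding part of Lemma 1. In (a), take $J=\lfloor W/b\rfloor\ge\max\{n^2,\sqrt W\}$. Set all feature radii to $1/4$.

For tokens $w,w'$, we have $\|aw-a'w'\|_\infty=d((a,w),(a',w'))$. By (R3), Eq. 3 therefore moves by at most $1/10+2/100<1/4$ in the top-$k$ norm on an input ball. Also $|f_1|\le1$.

The decoding map $v\mapsto(\min_i|v_i|,\operatorname{sgn}v)$ is 1-Lipschitz from $\ell_\infty$ to $d$. For equal sign vectors, this is the Lipschitz property of the minimum. If the signs differ in coordinate $i$, the two amplitudes sum to at most $|v_i|+|v_i'|=|v_i-v_i'|$. Thus Eq. 4 is 1-Lipschitz on each block, and hence in the top-$k$ norm. This proves the inclusions in Eq. 1. The clean blocks after module $m$ are $a_j(x)\,(F_m\circ\dots\circ F_1)(p_j(x))$.

The last module decodes each block to $(a,w)$. That block gives weight $a$ to the label $F_M(w)$ and weight zero to the others. The score of a label is the average of its $k$ largest weights, which is 1-Lipschitz in the feature. The largest score wins.

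If $F$ is $R$-robust at $x$, then (R1) and (R2) make the clean score 1 for $F(x)$ and 0 for every other label. A perturbation of size $1/4$ cannot change the winner.

**Part (b).** Put $\nu=1/(3M)$. Normalized random sign vectors and Hoeffding's inequality give unit vectors $(u_w)_{w\in\Sigma}$ in dimension $O(bM^2)$ with $|\langle u_w,u_{w'}\rangle|\le\nu$ for $w\ne w'$. Use Lemma 1(b), and encode a block as $au_w$.

Since $|au_w-a'u_{w'}|\le d((a,w),(a',w'))$, the squared movement of $f_1$ on an input ball is at most $J/100+4k/100\le0.06k$. Set $\epsilon_1=\sqrt{0.06k}$. Then $|f_1|\le\sqrt J\le6\epsilon_1$.

For $w\ne w'$, the quantity $|au_w-a'u_{w'}|^2$ lies between $(1-\nu)(a^2+a'^2)$ and $(1+\nu)(a^2+a'^2)$. Hence, for $a\ge0$, the maps

$$au_w\mapsto au_{F_m(w)},\qquad au_w\mapsto ae_{F_M(w)}\in\mathbb R^{\mathcal Y}$$

are $L$-Lipschitz, where $L^2=(1+\nu)/(1-\nu)\le1+1/M$. By Kirszbraun's theorem, a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Apply such extensions blockwise, and set $\epsilon_m=L^{m-1}\epsilon_1$. The inclusions in Eq. 1 follow.

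The last module scores a label by the Euclidean norm of its coordinate across all blocks. At a robust point, the clean scores are at least $\sqrt k$ for $F(x)$ and zero otherwise. Each score moves by at most $L^{M-1}\epsilon_1\le2\epsilon_1<\sqrt k/2$, so the winner is unchanged. ∎

## B Optimality

### B.1 Compressing Stable Features

Let $\mathbb G=\{0,\dots,N-1\}^n$. Call $\Phi:\mathbb G\to\mathbb R^W$ *stable* if $|\Phi|\le2^n$ and $|\Phi(x)-\Phi(x')|\le1$ whenever $\|x-x'\|_\infty\le1$.

**Lemma 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $W\le2^n$ and $1\le N\le c_0\Lambda$. There exist a finitely valued random variable $\omega$, a uniformly distributed point $x(\omega)\in\mathbb G$, and a set $\mathcal C$ of at most $\exp(C_0^n)$ functions of $\omega$, such that every stable $\Phi$ has a "predictor" $g\in\mathcal C$ with*

$$\Pr\big[|g(\omega)-\Phi(x(\omega))|\le1\big]\ge7/8.\tag{8}$$

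*Proof.* Fold $\mathbb Z_{2N}^n$ onto $\mathbb G$ by $t\mapsto\min\{t,2N-1-t\}$ in each coordinate. Folding preserves uniform measure and does not increase $\ell_\infty$ distances. We may therefore regard $\Phi$ as a stable map on $\mathbb Z_{2N}^n$. All function norms below use uniform probability measure.

We use the frequency set $\Omega=\{\xi\in\mathbb Z^n:\sum_i\log(1+\xi_i^2)\le n\}$. Its size satisfies

$$|\Omega|\le e^n\Big(\sum_{j\in\mathbb Z}\frac1{1+j^2}\Big)^n=(e\pi\coth\pi)^n\le9^n.$$

We also use the fact that a Euclidean ball of radius $r$ in dimension $s$ has an $\eta$-net of size at most $(1+2r/\eta)^s$.

**Case 1: the $\ell_\infty$ norm.** Let $\mathbb T=(\mathbb R/2N\mathbb Z)^n$.

*Step 1: approximation in $L^1$.* Let $2^{-n-1}\le V\le2$ and $\tau=NV/n$. Consider the Lipschitz functions $r:\mathbb T\to[-2^{n+1},2^{n+1}]$ with $\sum_i\|\partial_ir\|_1\le V$. We show that they split into $\exp(2^{O(n)})$ classes of $L^1$ diameter at most $25\tau$.

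Define $\iota(a)=\mathbf 1_{(-\infty,a]}-\mathbf 1_{(-\infty,0]}\in L^2(\mathbb R)$, so that $\|\iota(a)-\iota(a')\|^2=|a-a'|$. Expand $u=\iota\circ r$ in the characters $e^{\mathrm i\pi\langle\xi,x\rangle/N}$. For $t>0$, Parseval's identity gives

$$\sum_\xi|e^{\mathrm i\xi_it}-1|^2\|\hat u(\xi)\|^2=\big\|r(\cdot+\tfrac{Nt}{\pi}e_i)-r\big\|_1\le Nt\|\partial_ir\|_1.$$

We have $\int_0^\infty|e^{\mathrm ijt}-1|^2e^{-t}\,dt/t=\log(1+j^2)$. Integrating against $e^{-t}dt/t$ and summing over $i$ therefore gives

$$\sum_{\xi\notin\Omega}\|\hat u(\xi)\|^2\le NV/n=\tau.$$

Let $P$ project onto the frequencies in $\Omega$, and let $\bar r$ be $r$ rounded toward zero to a multiple of $\tau$. Then $\|u-P(\iota\circ\bar r)\|_2\le2\sqrt\tau$. The functions $P(\iota\circ\bar r)$ lie in one ball whose dimension and radius are $2^{O(n)}$. Also $\tau\ge2^{-O(n)}$. Split this ball into $\exp(2^{O(n)})$ pieces of diameter at most $\sqrt\tau$. Two functions assigned to the same piece satisfy $\|r-r'\|_1=\|u-u'\|_2^2\le25\tau$.

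*Step 2: reducing the exceptional set.* Let $\mathcal L$ consist of the functions $\mathbb T\to[-2^n,2^n]$ that are 1-Lipschitz for $\ell_\infty$. Put $\beta=100N/n$. For $0\le j\le n+3$, we construct $\mathcal C_j\subseteq\mathcal L$ of size at most $\exp(j\,2^{O(n)})$ such that every $f\in\mathcal L$ has some $g\in\mathcal C_j$ with

$$\Pr[|f-g|>j\beta]\le2^{-j}.\tag{9}$$

Start with $\mathcal C_0=\{0\}$. Fix $g\in\mathcal C_j$. For each $f$ assigned to it, define

$$\tilde f=\operatorname{median}(f-j\beta,\ g,\ f+j\beta),\qquad r=\tilde f-g.$$

The function $\tilde f$ is 1-Lipschitz and lies between $f$ and $g$, so it belongs to $\mathcal L$. Moreover, $|f-\tilde f|\le j\beta$ everywhere.

The function $r$ is 2-Lipschitz for $\ell_\infty$, so $\sum_i|\partial_ir|\le2$ almost everywhere. Its gradient vanishes almost everywhere on $\{r=0\}$, and the complement of this set has measure at most $2^{-j}$. Thus Step 1 applies with $V=2^{1-j}$. Its classes have $L^1$ diameter at most $2^{-j-1}\beta$.

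From each class choose one member $f_0$, and put $\tilde f_0$ into $\mathcal C_{j+1}$. For every $f$ in that class, Markov's inequality gives $\Pr[|\tilde f-\tilde f_0|>\beta]\le2^{-j-1}$. This proves Eq. 9 for $j+1$.

*Step 3: all coordinates at once.* Each coordinate of $\Phi$ is 1-Lipschitz on $\mathbb Z_{2N}^n$. By McShane's theorem, it extends to a 1-Lipschitz function on $\mathbb T$, which we clip so that it lies in $\mathcal L$.

Use Eq. 9 with $j=\lceil\log_2(8W)\rceil$. For small $c_0$, we have $j\beta\le1/4$. Let $\mathcal C$ be $\mathcal C_j^W$ with all values rounded to multiples of $1/4$. Its size is $\exp(2^{O(n)})$.

Take $\omega$ uniform on $\mathbb T$, and let $x(\omega)$ be the fold of its nearest integer point. Outside an event of probability $W2^{-j}\le1/8$, every coordinate has error at most $1/2+1/4+1/4=1$. Replacing $\omega$ by the tuple $(x(\omega),(g(\omega))_{g\in\mathcal C})$ makes it finitely valued.

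**Case 2: all other norms.** Put $\kappa=2$ for $\ell_2$ and $\kappa=2W$ otherwise, and let $\eta=1/(32\kappa)$. There is a Euclidean norm with $|v|\le|v|_e\le\sqrt\kappa\,|v|$. This is trivial for $\ell_2$ and follows from John's theorem otherwise.

Let $\omega=(u,\zeta)$ be uniform on $\mathbb Z_{2N}^n\times\{0,1\}^n$, and let $x(\omega)$ be the fold of $u+\zeta$. Put $\bar\Phi(u)=\mathbb E_\zeta\Phi(u+\zeta)$.

*Step 1: the mean is usually strictly inside the ball.* Fix $u$, and let $Z=\Phi(u+\zeta)-\bar\Phi(u)$. This vector has mean zero, and its support has diameter at most 1. In particular, $|Z|\le1$. We claim that

$$\Pr[|Z|>1-\eta]\le\frac{\kappa\eta}{(1-\eta)^2}\le\frac1{16}.\tag{10}$$

Suppose that some support point $z$ has $|z|>1-\eta$, as otherwise there is nothing to prove. For $\ell_2$, we have $1\ge\mathbb E|z-Z|^2=|z|^2+\mathbb E|Z|^2$. So $\mathbb E|Z|^2\le2\eta$, and Markov's inequality gives Eq. 10.

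For a general norm, choose a functional $\psi$ of norm one with $\psi(z)=|z|$. The variable $U=\psi(Z)$ has mean zero and lies in $[-\eta,1]$. Taking expectations in $(U+\eta)(1-U)\ge0$ gives $\mathbb EU^2\le\eta$. Let $Q$ be the pseudoinverse of the covariance of $Z$. By Cauchy–Schwarz, every such $z$ has $z^\top Qz\ge(1-\eta)^2/\eta$. Since $\mathbb EZ^\top QZ\le W$, Markov's inequality again gives Eq. 10.

*Step 2: the mean is compressible.* For $\xi\in\{-N+1,\dots,N\}^n$, averaging over $\zeta$ multiplies $|\hat\Phi(\xi)|_e^2$ by

$$\chi(\xi)=\prod_i\cos^2\frac{\pi\xi_i}{2N}\le\exp\Big(-\frac{2\sum_i\xi_i^2}{N^2}\Big).$$

Parseval's identity gives $\sum_\xi(1-\chi(\xi))|\hat\Phi(\xi)|_e^2=\mathbb E|Z|_e^2\le\kappa$, where the expectation now includes $u$.

Outside $\Omega$ we have $\sum_i\xi_i^2>n$, so $\chi\le\theta:=e^{-2n/N^2}\le\kappa^{-2/c_0^2}$. The part of $\bar\Phi$ outside $\Omega$ thus has squared norm at most $\kappa\theta/(1-\theta)$. For small $c_0$, this is at most $(\eta/8)^2$.

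The remaining part lies in a ball whose dimension and radius are $2^{O(n)}$. Let $\mathcal C$ be an $\eta/8$-net of this ball, of size $\exp(2^{O(n)})$. Some $g\in\mathcal C$ has $\mathbb E|g(u)-\bar\Phi(u)|_e^2\le(\eta/4)^2$. Hence $\Pr[|g(u)-\bar\Phi(u)|>\eta]\le1/16$. Together with Eq. 10, this gives Eq. 8. ∎

### B.2 Proof of Theorem 3

We first note that $R\ge\epsilon$. Consider a backbone that labels one large cube 1 and its complement 0. It has $R$-robust points with different labels at any distance slightly above $2R$, and their $\epsilon$-balls must be disjoint.

Rescale inputs and features so that $\epsilon=\epsilon_1=1$. Round $R$ up to an integer, which at most doubles it. Let $D$ be a large absolute integer and put $N=DR$. It suffices to derive a contradiction from $N\le c_0\Lambda$. Take $\omega$ and $\mathcal C$ from Lemma 2.

Identify $\Sigma_0=\{\pm1\}^{12n}$ with a subset of $\Sigma$. The *cell* of $x$ is $c(x)=\lfloor x/R\rfloor\bmod D$, and $c(\omega):=c(x(\omega))$ is uniform on $\mathbb Z_D^n$. A *table* $T:\mathbb Z_D^n\to\Sigma_0$ defines the first module $x\mapsto T(c(x))$. Put

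$$T[c]=\{T(c+v):v\in\mathbb Z^n,\ \|v\|_1\le2n\}.$$

The number of such $v$ is at most $\sum_{v\in\mathbb Z^n}2^{2n-\|v\|_1}=12^n$. By Eq. 6, every token produced on $B(x,R)$ belongs to $T[c(x)]$.

**Lemma 3.** *Fix lists $L(\omega)\subseteq\Sigma_0$ of size at most $12^n$. A uniformly random table satisfies*

$$\Pr_\omega\big[L(\omega)\cap T[c(\omega)]\ne\emptyset\big]\le1/8,\tag{11}$$

*except with probability at most $\exp(-D^n/(128\cdot144^n))$.*

*Proof.* The left side has mean at most $144^n/2^{12n}\le1/16$. Changing one of the $D^n$ entries changes it by at most $12^n/D^n$. McDiarmid's inequality bounds the probability of an upward deviation of $1/16$ by $\exp(-2\cdot16^{-2}D^n/144^n)$. ∎

Draw $|\mathcal C|+1$ independent tables. For large $D$, Lemma 3 and a union bound give an outcome in which every pair $T,T'$ satisfies

$$\Pr_\omega\big[T[c(\omega)]\cap T'[c(\omega)]\ne\emptyset\big]\le1/8.$$

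Take all middle modules to be identities. Write $\Phi_T$ for the converted first module of $T$. Write $\Psi_G=f_M\circ\dots\circ f_2$ for the converted remainder when $F_M=G$. If $G\equiv0$, the backbone is robust everywhere. Eqs. 1 and 6 then show that every $\Phi_T$ is stable.

Two of the tables, $T$ and $T'$, share a predictor $g$. Since $3\cdot\frac18<1$, some $\omega$ has all of the following properties:

- $|g(\omega)-\Phi_T(x(\omega))|\le1$;
- $|g(\omega)-\Phi_{T'}(x(\omega))|\le1$;
- $T[c(\omega)]$ and $T'[c(\omega)]$ are disjoint.

Let $G$ be the indicator of $T[c(\omega)]$. Both backbones are $R$-robust at $x(\omega)$, with labels 1 and 0 respectively. Eq. 1 forces $\Psi_G(g(\omega))$ to equal both labels, a contradiction. ∎

### B.3 Proof of Theorem 4

We keep the notation of Appendix B.2. Its argument for $R\ge\epsilon$ applies in both settings, so we again assume $N\le c_0\Lambda$.

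**Part (a).** We replace the tables by small backbones at the two places where the proof uses them.

To prove stability at a pair $x,x'$, keep only the at most $2q$ cubes of side $R$ that are queried when computing $\Phi_T(x)$ and $\Phi_T(x')$. Make $F_1$ constant elsewhere, and take $G\equiv0$. This backbone is small, and both computations are unchanged.

In the final step, keep only the cubes queried at $x(\omega)$, and use the value $T(c(\omega))$ elsewhere. The feature at $x(\omega)$ is unchanged. The tokens on $B(x(\omega),R)$ now form a set $S\subseteq T[c(\omega)]$ with $|S|\le q+1$. Do the same for $T'$, and let $G$ be the indicator of $S$. Both backbones are small, and the same contradiction follows.

**Part (b).** Put $q=2^n$ and $K=2^{7n}$, and identify $[K]\times\Sigma_0$ with a subset of $\Sigma$. Place $K$ translates of $\mathbb G$, called *regions*, with disjoint $R$-neighborhoods. Near region $i$, let $F_1(x)=(i,T_i(c(x)))$ in local coordinates. Let $F_1$ be constant elsewhere.

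For $s\in(\mathbb Z_D^n\cup\{\ast\})^K$, let $G_s$ be the indicator of the tokens $(i,w)$ with $s_i\ne\ast$ and $w\in T_i[s_i]$. If $s_i=\ast$, all of region $i$ is $R$-robust with label 0. Otherwise its cell $s_i$ is $R$-robust with label 1.

*Choosing the tables.* Fix a conversion, a predictor $g\in\mathcal C$, a region $i$ and a vector $s$ with $s_i=\ast$. Let $L(\omega)$ list those $w$ for which $\Psi_{G_s}$ queries $(i,w)$ on input $g(\omega)$. These lists do not depend on $T_i$. The number of choices is at most $2^{2^n}|\mathcal C|K(D^n+1)^K$, whose logarithm is at most $2^{O(n)}\log D$. For large $D$, Lemma 3 lets us fix the tables so that Eq. 11 holds, with $T=T_i$, for every choice.

*Fixing one conversion.* Draw the coordinates of $s$ independently. Each is $\ast$ with probability $1/2$ and a uniform cell otherwise. Some conversion serves a set $E$ of vectors with $\Pr[E]\ge2^{-2^n}$. Fix this conversion.

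Put $\gamma=1/(10(q+1))$. Choose a partial assignment $\rho$ of $s$ that maximizes $e^{-\gamma|\rho|}\Pr[E\mid\rho]$, where $|\rho|$ counts the assigned coordinates. Comparison with the empty assignment gives $|\rho|\le2^n/\gamma<K$. So some region $i$ is unassigned.

Suppose that a test adaptively reads at most $q+1$ coordinates and accepts every $s\in E$. By maximality, each accepting leaf $\ell$ consistent with $\rho$ has $\Pr[E\mid\rho,\ell]\le e^{1/10}\Pr[E\mid\rho]$. Summing over these leaves with weights $\Pr[\ell\mid\rho]$ gives

$$\Pr[\text{accept}\mid\rho]\ge e^{-1/10}>0.9.\tag{12}$$

By averaging, this also holds for randomized tests. Each evaluation of $G_s$ reads at most one coordinate of $s$. All probabilities below are conditioned on $\rho$.

*Three tests.* First, the test "$s_i\ne\ast$" accepts with probability $1/2$. By Eq. 12, some $s\in E$ has $s_i=\ast$. Hence $f_1$, which does not depend on $s$, is stable on region $i$. Let $g$ be its predictor there, and call $\omega$ *good* if the event in Eq. 8 holds.

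Second, for good $\omega$, the test "$s_i\ne\ast$ or $\Psi_{G_s}(g(\omega))=0$" accepts all of $E$. Conditional on $s_i=\ast$, the output is therefore 0 with probability at least $0.8$.

Now draw $\omega$, and independently draw $s$ conditional on $s_i=\ast$. By Eqs. 8 and 11, with probability at least $\frac78\cdot0.8-\frac18=0.575$, the following all hold: $\omega$ is good, the output is 0, and no token in $\{i\}\times T_i[c(\omega)]$ is queried. In that event, changing $s_i$ to $c(\omega)$ leaves the computation unchanged.

The third test reads $s_i$ and accepts if it is $\ast$. Otherwise it draws $\omega$ conditional on $c(\omega)=s_i$, and it rejects exactly when $\omega$ is good and $\Psi_{G_s}(g(\omega))=0$. This test accepts all of $E$, because $x(\omega)$ is then robust with label 1. Yet it rejects with probability at least $0.575/2>0.1$, contradicting Eq. 12. ∎
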